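\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thesubsubsection}{\arabic{subsubsection})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent\textit{Proof.}\ }{\hspace*{\fill}$\square$\medskip}

\title{\bf Extremum-Seeking Boundary Control for the Schr\"odinger Equation:\\
A Corrected Control Law and a Short Proof of Local Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the stability theorem of Biazetto, de Andrade, Oliveira and Krstic for Newton-based extremum seeking (ES) through a Schr\"odinger equation. That theorem asserts an exponentially stable periodic error of size $\mathcal O(1/\omega)$ in an $H^1$ norm, where $\omega$ is the probing frequency. We show that it is false as stated: under its control law no periodic solution is exponentially stable, and none has that size. We then prove all of its conclusions, with the same norm and rates, for a corrected law. The low-pass filter is applied to the Newton signal only, it is applied twice, and the printed gains and Hessian demodulator are amended. The result is local. It assumes a map that is quadratic on a disc containing the probing motion, and sufficiently large cutoff and probing frequencies. The proof rests on Bessel's inequality, a small-gain estimate and one integration by parts in time. It needs no Lyapunov functional and no averaging theorem.
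\end{abstract}

\section{Introduction}

The Schr\"odinger equation is a basic example of a conservative partial differential equation (PDE) that can be controlled from the boundary \cite{Phung}. It has infinitely many eigenvalues on the imaginary axis, and exponential stabilization must move all of them to the left by a common margin. Backstepping achieves any prescribed margin \cite{KS,KGS}, and a two-step version handles a cascade with an ordinary differential equation (ODE) \cite{Ren}. Compact feedback, in contrast, cannot stabilize such a system exponentially \cite{Gibson,GGZ}. Filtering a boundary feedback therefore calls for care, as is also known for hyperbolic PDEs \cite{Michiels}.

Extremum seeking (ES) adds to stabilization the search for an unknown optimal operating point. For delays and diffusion, the usual design filters a compensating feedback driven by gradient and Hessian estimates \cite{OKT,Feiling,OK}, and the analysis appeals to averaging in infinite dimensions \cite{Hale}. Biazetto, de Andrade, Oliveira and Krstic \cite{BAOK} carried this design to the Schr\"odinger equation, using the Newton scheme of \cite{Ghaffari}. Their argument combines a Riesz basis, a Lyapunov functional and an averaging theorem. The closest later work is their study of the Euler--Bernoulli beam \cite{Beam}. There they filter only the map-dependent terms, to preserve the damping of the PDE modes, and note that averaging results for analytic semigroups do not apply directly. A Lyapunov functional and an explicit periodic correction then give a periodic error of size $\mathcal O(\omega^{-1/2})$. A direct analysis with the same rate, for a diffusion problem, appears in \cite{Guay}.

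The present work began as a search for a simpler proof of \cite[Theorem~1]{BAOK}. That statement cannot be proved for the law given there. Theorem~\ref{th:neg} below shows that exponential stability fails for every finite filter cutoff, and that at high frequency every error with the probing period has size at least a constant times $\omega^{-1/2}$. We therefore change the law. Following \cite{Beam}, we leave the distributed feedback unfiltered, and we add a second filter stage on the Newton signal. Neither change suffices alone. For the resulting law, with amended gains and demodulator, Theorem~\ref{th:main} gives every conclusion of \cite[Theorem~1]{BAOK}, including the $\mathcal O(1/\omega)$ bound in $H^1$. As in \cite{BAOK}, the result is local, the map is locally quadratic, and the cutoff and probing frequencies are large.

The proof is short because each oscillatory term passes through a first-order filter before it reaches the PDE. One integration by parts inside that filter replaces the averaging theorem. This is the classical device of averaging for ODEs \cite{BM}. The PDE itself is handled by a Fourier series and a standard admissibility estimate (cf.\ \cite{TW}), which here reduces to Bessel's inequality. The probing signal and the backstepping transformation are those of \cite{BAOK,Ren}, and we prove what we use about them. All references to \cite{BAOK} concern its arXiv version.

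Section~\ref{sec:problem} states the problem and Section~\ref{sec:design} constructs the controller. Section~\ref{sec:stab} proves stability and convergence. Section~\ref{sec:neg} disproves the original statement, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

\subsection{Schr\"odinger Model}

The plant has a complex state $u(t,x)$, $0\le x\le1$, and a complex input $\theta(t)$:
\begin{equation}\label{plant}
u_t+iu_{xx}=0,\qquad u_x(t,0)=0,\qquad u(t,1)=\theta(t).
\end{equation}
Function spaces are taken over $(0,1)$, and $V=\{\varphi\in H^1:\varphi(1)=0\}$. For $c\ge0$, a solution of $\phi_t+i\phi_{xx}=-c\phi$, $\phi_x(t,0)=0$ means a continuous $H^1$-valued function of $t$ such that
\begin{equation}\label{weak}
\frac{d}{dt}\int_0^1\phi\varphi\,dx=\int_0^1(i\phi_x\varphi_x-c\phi\varphi)\,dx\qquad\text{for all }\varphi\in V.
\end{equation}

\subsection{Control Problem}

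We identify $\mathbb C$ with $\mathbb R^2$, so that real $2\times2$ matrices act on complex numbers. The measured performance is $y=Q(\Theta)$, where $\Theta(t)=u(t,0)$ and $Q$ is continuous. We assume that
\begin{equation}\label{map}
Q(\Theta)=y^*+\tfrac12(\Theta-\Theta^*)^\top H(\Theta-\Theta^*)\qquad\text{for }|\Theta-\Theta^*|<r_Q,
\end{equation}
with $H$ symmetric and definite. The aim is to bring $\Theta$ near $\Theta^*$ without knowing $\Theta^*$, $y^*$ or $H$.

\section{Extremum Seeking Boundary Control Design}\label{sec:design}

Fix gains $K,c,\omega_r>0$ and a rate $0<\lambda<\min\{K,c,\omega_r\}$. Fix also amplitudes $a_1,a_2>0$ with $|a|=(a_1^2+a_2^2)^{1/2}<r_Q$.

\subsection{Demodulation Signals}

The probing frequencies are $\omega_j=\omega_j'\omega$, where $\omega_1'\ne\omega_2'$ are fixed positive rationals. Their common period is $\Pi=2\pi\,\mathrm{LCM}\{1/\omega_1,1/\omega_2\}$. We scale $\omega$ so that $\omega_j'\le1$. With another scaling, $e^{\sqrt\omega}$ below must be read as $\max_je^{\sqrt{\omega_j}}$. In terms of the phase $\tau=\omega t$, define
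\begin{equation}\label{signals}
\begin{aligned}
d_j&=a_j\sin\omega_j'\tau,& N_{jj}&=\frac{16}{a_j^2}\Big(\sin^2\omega_j'\tau-\frac12\Big),\\
M_j&=\frac2{a_j}\sin\omega_j'\tau,\qquad& N_{12}&=N_{21}=\frac4{a_1a_2}\sin\omega_1'\tau\,\sin\omega_2'\tau.
\end{aligned}
\end{equation}
These are the signals of \cite{Ghaffari}. The square in $N_{jj}$ is missing in \cite{BAOK}. The frequency ratio $3$, which \cite{BAOK} allows, needs a different $N$. If $\omega_2'=3\omega_1'$, we keep $N_{22}$ and take
\[
N_{11}=-\frac8{a_1^2}(\cos2\omega_1'\tau+\cos4\omega_1'\tau),\qquad N_{12}=N_{21}=-\frac4{a_1a_2}\cos4\omega_1'\tau.
\]
If $\omega_1'=3\omega_2'$, we exchange the indices.

Let $\langle\cdot\rangle$ denote the mean in $\tau$. For $y=y^*+\frac12(\vartheta+d)^\top H(\vartheta+d)$ with $\vartheta$ fixed,
\begin{equation}\label{means}
\langle My\rangle=H\vartheta,\qquad\langle Ny\rangle=H.
\end{equation}
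Both identities follow from the orthogonality of sines and cosines, because $y$ is a constant plus
\[
d^\top H\vartheta-\sum_{j=1}^2\frac{H_{jj}a_j^2}4\cos2\omega_j'\tau+\frac{H_{12}a_1a_2}2\big(\cos(\omega_1'-\omega_2')\tau-\cos(\omega_1'+\omega_2')\tau\big).
\]
The estimate $\Gamma$ of $H^{-1}$, its error, and the Newton signal are
\begin{equation}\label{newton}
\dot\Gamma=\omega_r(\Gamma-\Gamma Ny\,\Gamma),\qquad\tilde\Gamma=\Gamma-H^{-1},\qquad z=\Gamma My.
\end{equation}

\subsection{Additive Probing Signal}

For $\nu>0$, the function
\[
R_\nu(t,x)=\frac1{2i}\Big(e^{i\nu t}\cos(\sqrt\nu\,x)-e^{-i\nu t}\cosh(\sqrt\nu\,x)\Big)
\]
satisfies the first two equations of \eqref{plant} and equals $\sin\nu t$ at $x=0$. Put $R=a_1R_{\omega_1}+ia_2R_{\omega_2}$ and $S(t)=R(t,1)$. Then
\begin{equation}\label{probe}
R(t,0)=d(\omega t),\qquad|d|\le|a|,\qquad|S|\le\sqrt2\,|a|e^{\sqrt\omega}.
\end{equation}

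\subsection{Estimation Errors and Error Dynamics}

Let $\alpha=u-R-\Theta^*$, $\vartheta(t)=\alpha(t,0)$ and $\beta=\alpha_t$, so that
\begin{equation}\label{outputs}
\Theta-\Theta^*=\vartheta+d,\qquad\theta-\Theta^*=\alpha(t,1)+S.
\end{equation}
The controller generates $U=\frac d{dt}(\theta-S)$, and the error dynamics are
\begin{equation}\label{error}
\dot\vartheta=\beta(t,0),\qquad\beta_t+i\beta_{xx}=0,\qquad\beta_x(t,0)=0,
\end{equation}
with $\beta(t,1)=U(t)$. Since $\alpha_{xx}=i\beta$ and $\alpha_x(t,0)=0$, we recover $\alpha$ from
\begin{equation}\label{alpha}
\alpha(t,x)=\vartheta(t)+i\int_0^x(x-\xi)\beta(t,\xi)\,d\xi.
\end{equation}

\subsection{Compensation via Backstepping}

\subsubsection{Target system}

The target is the cascade
\begin{align}
\dot\vartheta&=-K\vartheta+w(t,0),\label{tode}\\
w_t+iw_{xx}&=-cw,\qquad w_x(t,0)=0.\label{tpde}
\end{align}
Filtering leaves a nonzero boundary value $w(t,1)$, whose effect we now estimate. For a function $f$ on a finite interval $[0,T]$ and $\sigma\in\{0,\lambda\}$, write
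\[
[f]_\sigma=\sup_{0\le t\le T}e^{\sigma t}\|f(t)\|,
\]
where functions of $x$ carry the $H^1$ norm. We drop the subscript when an estimate holds for both values of $\sigma$. Constants $C$ may change from line to line, but never depend on $T$ or $\omega$.

\begin{lemma}\label{lem:pde}
Let $g\in C^1[0,T]$ and $w_0\in H^1$, with $w_0(1)=g(0)$. Then \eqref{tpde} has a unique solution with $w(0,\cdot)=w_0$ and $w(t,1)=g(t)$. It satisfies
\begin{align}
[w]&\le C\big(\|w_0\|+[g]+[\dot g]\big),\label{full}\\
[w(\cdot,0)]&\le\varepsilon[\dot g]+C_\varepsilon\big(\|w_0\|+[g]\big)\quad\text{for every }\varepsilon>0,\label{trace}\\
[w]_0&\le C\sqrt T\,[\dot g]_0\quad\text{if }w_0=0\text{ and }T\le1/\pi.\label{short}
\end{align}
The constants depend only on $c$, $\lambda$ and, where shown, $\varepsilon$.
\end{lemma}

\begin{pf}
Let $k_m=(m+\frac12)\pi$ and $\varphi_m=\sqrt2\sin(k_m(1-x))$ for $m\ge0$. Both $(\varphi_m)$ and $(\varphi_m'/k_m)$ are orthonormal bases of $L^2$, and $\int_0^1\varphi_m\,dx=\sqrt2/k_m$. Expand
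\[
w=g+\sum_m\zeta_m\varphi_m/k_m,\qquad\|w_x\|_{L^2}=\|\zeta\|_{\ell^2}.
\]
With $\mu_m=ik_m^2-c$ and $h=\dot g+cg$, equation \eqref{weak} is equivalent to $\dot\zeta_m=\mu_m\zeta_m-\sqrt2\,h$ for all $m$, that is,
\begin{equation}\label{modes}
\zeta_m(t)=e^{\mu_mt}\zeta_m(0)-\sqrt2\int_0^te^{\mu_m(t-s)}h(s)\,ds.
\end{equation}
The numbers $k_m^2=\pi^2/4+\pi^2m(m+1)$ differ by nonzero multiples of $2\pi^2$. Hence the functions $e^{ik_m^2s}$ are orthogonal on every interval of length $1/\pi$. For an interval $I\subset[0,t]$ of at most that length, Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_m\Big|\int_Ie^{\mu_m(t-s)}h(s)\,ds\Big|^2\le\frac1\pi\int_Ie^{-2c(t-s)}|h(s)|^2\,ds.
\end{equation}
Applied to short intervals, this shows that \eqref{modes} is continuous in $t$ with values in $\ell^2$, and it proves \eqref{short}. On the part of $[0,t]$ where $j\le\pi(t-s)\le j+1$, the square root of the right side of \eqref{bessel} is at most $e^{-\sigma t}e^{-(c-\sigma)j/\pi}[h]_\sigma$. Summing over $j\ge0$ proves \eqref{full}.

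For \eqref{trace}, use $|w(t,0)|\le|g|+\sqrt2\sum_m|\zeta_m|/k_m$. By the Cauchy--Schwarz inequality, the terms with $m\ge n$ contribute at most $Cn^{-1/2}[w]$. Insert \eqref{full}, and choose $n$ so that the coefficient of $[\dot g]$ is at most $\varepsilon$. For each of the finitely many remaining terms, the identity
\[
\frac d{dt}(\zeta_m+\sqrt2\,g)=\mu_m(\zeta_m+\sqrt2\,g)-i\sqrt2\,k_m^2g
\]
gives $[\zeta_m]\le C_m(\|w_0\|+[g])$.
\end{pf}

\subsubsection{Backstepping transformation and its invertibility}

Write the transformation of \cite{KS,KGS} as
\[
(\mathcal Bv)(x)=v(x)-\int_0^x\kappa(x,\xi)v(\xi)\,d\xi,\qquad
\kappa(x,\xi)=-\frac{icx}2\sum_{n=0}^\infty\frac{\big(ic(x^2-\xi^2)/4\big)^n}{n!\,(n+1)!}.
\]
The series gives $\kappa_{xx}-\kappa_{\xi\xi}=ic\kappa$, $\kappa_\xi(x,0)=0$ and $\kappa(x,x)=-icx/2$. In particular $\mathcal B$ preserves $v(0)$ and $v'(0)$, and two integrations by parts give
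\begin{equation}\label{intertwine}
(\mathcal Bv)''=\mathcal Bv''+ic\,\mathcal Bv\qquad\text{if }v'(0)=0.
\end{equation}
With $\alpha$ given by \eqref{alpha}, the two steps of \cite{Ren,BAOK} amount to
\begin{equation}\label{transform}
v=\beta+K\alpha,\qquad w=\mathcal Bv.
\end{equation}

\begin{lemma}\label{lem:back}
The map $(\vartheta,\beta)\mapsto(\vartheta,w)$ is an isomorphism of $\mathbb C\times H^1$. Under it, \eqref{error} is equivalent to \eqref{tode}--\eqref{tpde}.
\end{lemma}

\begin{pf}
Apart from the term $K\vartheta$, each step in \eqref{transform} is the identity plus a Volterra operator with smooth kernel. It is therefore invertible on $H^1$, and it and its inverse preserve smoothness. Mollifying a solution of either system in $t$ gives a solution that is smooth in $t$, and hence in $x$ by the equation. So it suffices to prove the equivalence for smooth functions.

Put $\Delta=\alpha_t-\beta$. Then
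\begin{align*}
\Delta(t,0)&=\dot\vartheta-\beta(t,0)=\dot\vartheta+K\vartheta-w(t,0),&-i\Delta_{xx}&=\beta_t+i\beta_{xx},\\
\Delta_x(t,0)&=-\beta_x(t,0)=-w_x(t,0),&-i\Delta_{xx}+K\Delta&=v_t+iv_{xx}.
\end{align*}
When $w_x(t,0)=0$, \eqref{intertwine} also gives $w_t+iw_{xx}+cw=\mathcal B(v_t+iv_{xx})$. Thus each system says that $\Delta$ solves a homogeneous second-order ODE in $x$ with zero data at $x=0$. Both are equivalent to $\Delta=0$.
\end{pf}

Evaluating \eqref{transform} at $x=1$ gives
\begin{equation}\label{boundary}
w(t,1)=U-\int_0^1\mathcal S_1(\xi)\beta(t,\xi)\,d\xi-K\mathcal S_2\vartheta,
\end{equation}
where
\[
\mathcal S_1(\xi)=\kappa(1,\xi)-iK(1-\xi)+iK\int_\xi^1\kappa(1,x)(x-\xi)\,dx,\qquad\mathcal S_2=\int_0^1\kappa(1,x)\,dx-1.
\]
This corrects \cite[(64)]{BAOK}, which has $v$ in place of $\beta$ and a different coefficient on the last term of $\mathcal S_1$. Taking $v=1$ in \eqref{intertwine} shows that $\mathcal B1=\cosh(\sqrt{ic}\,x)$. Hence $\mathcal S_2=-\cosh\sqrt{ic}\ne0$.

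\subsubsection{Implementable control law}

Since $\vartheta$ is not measured, we replace it by a twice-filtered copy of $z$, with cutoff $c_f>0$:
\begin{equation}\label{law}
U=\int_0^1\mathcal S_1(\xi)\beta(t,\xi)\,d\xi+K\mathcal S_2\eta_2,\qquad\dot\eta_2=c_f(\eta_1-\eta_2),\qquad\dot\eta_1=c_f(z-\eta_1).
\end{equation}
This law uses only $y$ and $\beta=u_t-R_t$. The closed-loop state is $X=(\tilde\Gamma,\vartheta,\beta,\eta_1,\eta_2)$, with norm $\|X\|^2=\Psi^2+|\eta_1|^2+|\eta_2|^2$, where
\begin{equation}\label{Psi}
\Psi=\Big(|\tilde\Gamma|^2+|\vartheta|^2+\int_0^1|\beta|^2dx+\int_0^1|\beta_x|^2dx\Big)^{1/2}
\end{equation}
is the norm used in \cite{BAOK}. States are understood to satisfy $\beta(1)=U$. Because $\mathcal S_2\neq0$, this can be arranged for any initial $\beta\in H^1$ by the choice of the initial $\eta_2$.

\section{Stability and Convergence Analysis}\label{sec:stab}

\begin{theorem}\label{th:main}
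Consider the closed loop \eqref{newton}, \eqref{error}, \eqref{law}, with the map \eqref{map} and the parameters and signals of Section~\ref{sec:design}. There is $c_f^*$, depending only on $K$, $c$ and $\lambda$, with the following property. For each $c_f\ge c_f^*$ there are $\bar\omega,\delta,C>0$ such that, for every $\omega>\bar\omega$, the loop has a $\Pi$-periodic solution $X^\Pi$ along which
\begin{equation}\label{size}
\Psi(t)\le\|X^\Pi(t)\|\le C/\omega<\delta.
\end{equation}
Every initial state with $\|X(t_0)\|\le\delta$ has a unique solution for $t\ge t_0$, and
\begin{equation}\label{stable}
\|X(t)-X^\Pi(t)\|\le Ce^{-\lambda(t-t_0)}\|X(t_0)-X^\Pi(t_0)\|.
\end{equation}
In particular, $X^\Pi$ is the only periodic solution that meets this ball. For the same initial states,
\begin{align}
\limsup_{t\to\infty}|\theta(t)-\Theta^*|&\le\sqrt2\,|a|e^{\sqrt\omega}+C/\omega,\label{lim1}\\
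\limsup_{t\to\infty}|\Theta(t)-\Theta^*|&\le|a|+C/\omega,\label{lim2}\\
\limsup_{t\to\infty}|y(t)-y^*|&\le\|H\|\,\big(|a|^2+C^2/\omega^2\big).\label{lim3}
\end{align}
The constants $\bar\omega,\delta,C$ may depend on $c_f$, on the map, and on the fixed parameters, including $a_1,a_2$.
\end{theorem}

\begin{pf}
We use the quadratic formula \eqref{map} for all $\Theta$, and check below that the solutions stay where it is valid. All estimates are uniform in the probing phase, so we take $t_0=0$.

\medskip\noindent\textbf{The loop in target coordinates.}
Let $e_j=\eta_j-\vartheta$ and $Y=(\tilde\Gamma,\vartheta,w,e_1,e_2)$, with the product norm. By Lemma~\ref{lem:back} and \eqref{boundary}, $\|Y\|$ is equivalent to $\|X\|$, and the loop consists of \eqref{tode}--\eqref{tpde} and
\begin{equation}\label{loop}
\begin{aligned}
w(t,1)&=K\mathcal S_2e_2,&\dot e_1&=c_f(f_1-e_1)-\dot\vartheta,\\
\dot e_2&=c_f(e_1-e_2)-\dot\vartheta,\qquad&\dot{\tilde\Gamma}&=\omega_r(f_2-\tilde\Gamma).
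\end{aligned}
\end{equation}
Here, with $q=(\vartheta,\tilde\Gamma)$,
\[
(f_1,f_2)=F(\omega t,q):=\big(\Gamma My-\vartheta,\ \tilde\Gamma+\Gamma-\Gamma Ny\,\Gamma\big).
\]
The function $F$ is a polynomial in $q$ whose coefficients are periodic in $\tau$. By \eqref{means}, its mean is purely quadratic:
\begin{equation}\label{Fbar}
\bar F(q)=\big(\tilde\Gamma H\vartheta,\ -\tilde\Gamma H\tilde\Gamma\big).
\end{equation}

Local solutions come from Picard iteration. Given a continuous candidate for the derivative of $(q,e_1,e_2)$ on $[0,T]$, integrate it and obtain $w$ from Lemma~\ref{lem:pde}. Then evaluate the right sides of the ODEs, substituting \eqref{tode} for $\dot\vartheta$. By \eqref{short}, this map has Lipschitz constant $\mathcal O(\sqrt T)$ on bounded sets. By \eqref{full}, its value at zero is bounded in terms of $\|Y(0)\|$. It is thus a contraction of a ball for a time $T$ that depends only on a bound for $\|Y(0)\|$. Solutions are therefore unique, and they continue as long as they are bounded.

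\medskip\noindent\textbf{A linear estimate.}
For $b>\lambda$, define the filter
\begin{equation}\label{filter}
(\mathcal T_bf)(t)=b\int_0^te^{-b(t-s)}f(s)\,ds,\qquad\text{so that}\quad[\mathcal T_bf]\le\frac b{b-\lambda}[f].
\end{equation}
Regard \eqref{tode}, \eqref{tpde}, \eqref{loop} as a linear system with arbitrary continuous inputs $f_1,f_2$. We claim that, for large $c_f$,
\begin{equation}\label{linear}
[Y]\le CE,\qquad\text{where }E=\|Y(0)\|+[\mathcal T_{c_f}f_1]+[\mathcal T_{\omega_r}f_2].
\end{equation}
Let $D=[\vartheta]+[\dot\vartheta]$ and $c_f\ge2\lambda$. Variation of constants in \eqref{loop}, followed by the equation for $\dot e_2$, gives
\[
[\tilde\Gamma]\le E,\qquad[e_1]\le E+\frac{2D}{c_f},\qquad[e_2]\le3E+\frac{6D}{c_f},\qquad[\dot e_2]\le4c_fE+9D.
\]
Equation \eqref{tode} gives $D\le C(E+[w(\cdot,0)])$. By \eqref{trace} with a small $\varepsilon$, there is then $C_0=C_0(K,c,\lambda)$ such that
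\[
D\le\frac1{36}[\dot e_2]+C_0\big(E+[e_2]\big)\le\Big(\frac14+\frac{6C_0}{c_f}\Big)D+\Big(\frac{c_f}9+4C_0\Big)E.
\]
Fix $c_f\ge c_f^*:=\max\{2\lambda,24C_0\}$. Then $D\le CE$, so $[e_1]$, $[e_2]$ and $[\dot e_2]$ are at most $CE$. By \eqref{full}, so is $[w]$. This proves \eqref{linear}.

\medskip\noindent\textbf{One integration by parts.}
Let $\Phi(\tau,q)=\int_0^\tau(F(s,q)-\bar F(q))\,ds$, which is periodic in $\tau$ and polynomial in $q$. Along a solution, $\dot q=P(\omega t,Y)$ with $P=(-K\vartheta+w(t,0),\,\omega_r(f_2-\tilde\Gamma))$. Hence $F=\bar F+\omega^{-1}(\frac d{dt}\Phi-\Phi_qP)$, and integration by parts gives
\begin{equation}\label{parts}
\mathcal T_bF=\mathcal T_b\bar F+\frac1\omega\Big(b\Phi-be^{-bt}\Phi|_{t=0}-\mathcal T_b\{b\Phi+\Phi_qP\}\Big).
\end{equation}
On a ball $\|Y\|\le r\le1$, the functions $\Phi$ and $\Phi_qP$ are bounded and Lipschitz in $Y$, uniformly in $\tau$ and $r$. By \eqref{Fbar}, $\bar F$ vanishes at zero and has Lipschitz constant at most $Cr$ there.

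Let $Y,Y'$ be solutions that lie in this ball on $[0,T]$. Apply \eqref{linear} to $Y$ and to $Y-Y'$, and bound the filtered inputs by \eqref{parts} and \eqref{filter}. For some $C_1\ge1$ independent of $r$, $T$ and $\omega$, we obtain
\begin{align*}
[Y]_0&\le C_1\big(\|Y(0)\|+r[Y]_0+1/\omega\big),\\
[Y-Y']_\lambda&\le C_1\big(\|Y(0)-Y'(0)\|+(r+1/\omega)[Y-Y']_\lambda\big).
\end{align*}
Fix $0<r\le1/(4C_1)$ with $r+|a|<r_Q$, so that \eqref{map} is valid throughout the ball. Put $\delta_0=r/(8C_1)$ and let $\omega>2C_1/\delta_0$. Then $C_1(r+1/\omega)\le\frac12$, and
\begin{align}
[Y]_0&\le2C_1\big(\|Y(0)\|+1/\omega\big),\label{bound}\\
[Y-Y']_\lambda&\le2C_1\|Y(0)-Y'(0)\|.\label{contract}
\end{align}

\medskip\noindent\textbf{The periodic solution.}
If $\|Y(0)\|\le\delta_0$, the right side of \eqref{bound} is at most $r/2$. Such a solution never reaches the boundary of the ball. It is therefore global, and \eqref{bound}--\eqref{contract} hold for every $T$.

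Let $Y^0$ be the solution that starts at zero. By \eqref{bound}, $\|Y^0(t)\|\le2C_1/\omega<\delta_0$. Its shift $Y^0(\cdot+\Pi)$ is also a solution, so \eqref{contract} gives
\[
\|Y^0((j+1)\Pi)-Y^0(j\Pi)\|\le2C_1\delta_0e^{-\lambda j\Pi}.
\]
Thus $Y^0(j\Pi)$ converges as $j\to\infty$. By \eqref{contract}, the solution that starts at the limit is $Y^\Pi(t)=\lim_jY^0(t+j\Pi)$. It is $\Pi$-periodic, and its norm is at most $2C_1/\omega$. Now take $Y'=Y^\Pi$ in \eqref{contract} and return to the variable $X$. This proves \eqref{size} and \eqref{stable} for suitable $\delta$, $C$ and $\bar\omega$.

\medskip\noindent\textbf{Convergence to a neighborhood of the extremum.}
By \eqref{size}, \eqref{stable} and \eqref{alpha}, we have $\limsup_{t\to\infty}(|\vartheta(t)|+|\alpha(t,1)|)\le C/\omega$. Then \eqref{outputs} and \eqref{probe} give \eqref{lim1} and \eqref{lim2}. Finally, \eqref{lim3} follows from $|y-y^*|\le\frac12\|H\|\,|\Theta-\Theta^*|^2$.
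\end{pf}

\section{Failure of the Original Control Law}\label{sec:neg}

The law of \cite{BAOK} filters the whole feedback once. It has the form
\begin{equation}\label{old}
\dot U=c_f\Big(\int_0^1\mathcal S(\xi)\beta(t,\xi)\,d\xi+b_1\vartheta+b_2z-U\Big),\qquad\mathcal S\in L^2,\quad b_1,b_2\in\mathbb C,\quad b_2\ne0.
\end{equation}
By \eqref{alpha} and \eqref{transform}, this covers the printed law \cite[(68)]{BAOK}, where $b_2=K$. It also covers the version \cite[(89)]{BAOK} used in the proof there, where $b_2=\mathcal S_2$, and the version with the gains of \eqref{boundary}. The state is $X=(\tilde\Gamma,\vartheta,\beta)$, with $U=\beta(t,1)$ and norm \eqref{Psi}. We also consider the law that filters only $z$, but only once:
\begin{equation}\label{once}
U=\int_0^1\mathcal S(\xi)\beta(t,\xi)\,d\xi+b_2\eta,\qquad\dot\eta=c_f(z-\eta).
\end{equation}

\begin{theorem}\label{th:neg}
Consider \eqref{newton} and \eqref{error} with any $c_f>0$. Let $N$ be any continuous periodic matrix function of $\tau$, such as ours or the one printed in \cite{BAOK}.
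\begin{enumerate}
\item[(a)] Under \eqref{old}, for every $\omega>0$, no periodic solution is locally exponentially stable in the norm \eqref{Psi}. The same holds if the whole feedback is filtered twice and the extra filter state is included in the norm.
\item[(b)] Under \eqref{old} or \eqref{once}, there is $\gamma>0$ such that, for all large $\omega$, every $\Pi$-periodic solution satisfies $\max_t\Psi(t)\ge\gamma\,\omega^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{pf}
\textbf{Loss of exponential stability.}
Suppose that $X^\Pi$ is locally exponentially stable. Then there are $\varepsilon,T>0$ such that the solutions starting within $2\varepsilon$ of $X^\Pi(0)$ are uniformly bounded on $[0,T]$ and end within $\varepsilon/2$ of $X^\Pi(T)$. Let $X_m$ be the solution obtained by adding $\varepsilon\varphi_m/k_m$ to $\beta^\Pi(0,\cdot)$. This perturbation has $H^1$ norm below $2\varepsilon$ and leaves the filter state unchanged.

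The equations show that $\vartheta_m$, $\Gamma_m$ and $U_m$ have uniformly bounded derivatives on $[0,T]$. By \eqref{weak}, so has $\int_0^1\varphi\beta_m\,dx$ for each $\varphi\in V$. Since $V$ is dense in $L^2$, the functions $\int_0^1\mathcal S\beta_m\,dx$ are equicontinuous. Hence, by \eqref{old}, the functions $h_m=\dot U_m-\dot U^\Pi$ are bounded and equicontinuous. With two filter stages this is immediate, because $\ddot U_m$ is then uniformly bounded.

By the Arzel\`a--Ascoli theorem, a subsequence of $(h_m)$ converges uniformly. Along it, $\int_0^Te^{-ik_m^2s}h_m(s)\,ds\to0$ by the Riemann--Lebesgue lemma. Formula \eqref{modes} is also valid for $c=0$. Applied to the $m$th mode of $\beta_m-\beta^\Pi$, it gives
\[
\frac\varepsilon2\ge|\zeta_m(T)|=\Big|\varepsilon-\sqrt2\int_0^Te^{-ik_m^2s}h_m(s)\,ds\Big|\longrightarrow\varepsilon,
\]
a contradiction.

\medskip\noindent\textbf{Lower bound on the periodic error.}
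Let $p=\max_t\Psi(t)$. We may assume that $p\le\omega^{-1/2}$. For large $\omega$, formula \eqref{map} then applies and gives
\[
z(t)=z_0(\omega t)+\mathcal O(p),\qquad z_0=H^{-1}M\big(y^*+\tfrac12d^\top Hd\big).
\]
As a complex-valued function of $\tau$, $z_0$ is a nonzero odd trigonometric polynomial. It therefore contains a harmonic $\gamma_0e^{i\nu'\tau}$ with $\gamma_0\ne0$ and $\nu'>0$, both independent of $\omega$.

Put $\nu=\nu'\omega$ and $\hat f=\Pi^{-1}\int_0^\Pi e^{-i\nu t}f(t)\,dt$. By \eqref{error}, $\hat\beta''=-\nu\hat\beta$ and $\hat\beta'(0)=0$. Hence $\hat\beta=A\cos(\sqrt\nu\,x)$ for some $A\in\mathbb C$, and for $\nu\ge1$,
\[
p\ge\|\hat\beta'\|_{L^2}\ge\tfrac12|A|\sqrt\nu.
\]
Thus $\hat U=\hat\beta(1)$ and $L=\int_0^1\mathcal S\hat\beta\,dx$ are both $\mathcal O(p/\sqrt\omega)$. The laws \eqref{old} and \eqref{once} give, respectively,
\[
c_fb_2\hat z=(i\nu+c_f)\hat U-c_f(L+b_1\hat\vartheta),\qquad c_fb_2\hat z=(i\nu+c_f)(\hat U-L).
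\]
In either case $\hat z=\mathcal O(p\sqrt\omega)$. Since also $\hat z=\gamma_0+\mathcal O(p)$, we conclude that $|\gamma_0|\le Cp\sqrt\omega$.
\end{pf}

Each part contradicts \cite[Theorem~1]{BAOK} on its own. Part (a) is a nonlinear, time-periodic form of the known obstruction to compact feedback \cite{Gibson,GGZ}. It does not show up in \cite{BAOK} because the Lyapunov computation there is made in the limit $c_f\to\infty$, whereas any finite cutoff attenuates the feedback on all sufficiently high modes. Part (b) shows that moving the filter as in \cite{Beam} does not by itself give the rate $1/\omega$ in the present problem.

\section{Conclusions}\label{sec:concl}

The stability theorem of \cite{BAOK} does not hold for its own control law. For a locally quadratic map and large cutoff and probing frequencies, all of its conclusions hold locally under the law \eqref{law} with the corrected demodulator. The proof estimates the linear loop in terms of its filtered inputs, and one integration by parts makes those inputs small. Theorem~\ref{th:neg} refutes the exponential stability and the $\mathcal O(1/\omega)$ bound claimed for the original law. Whether that law still satisfies ultimate bounds of the form \eqref{lim1}--\eqref{lim3} is not decided here.

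\end{document}
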